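# Common fixed points of commuting pseudocontractions, with error bounds independent of the number of mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study commutative semigroups of self-mappings of a closed convex set in a Hilbert space. Suppose that every member has a fixed point and is quasi-nonexpansive or a continuous pseudocontraction. We prove that the distance from a point to the common fixed point set is at most $\sqrt2$ times the supremum of its distances to the individual fixed point sets. In particular, a common fixed point exists when this supremum is finite. The constant $\sqrt2$ is optimal. We use this inequality to prove that every commutative semigroup of $L$-Lipschitz pseudocontractions with a bounded orbit has a common fixed point, for every $L$ and any number of generators. The accompanying error bound depends only on $L$.

## 1. Introduction

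Convex feasibility problems and systems of monotone variational inequalities [7] can be written as common fixed point problems. When there are many subproblems, it is natural to treat them in parallel. Hieu [10] proposed hybrid methods of this kind for variational inequalities and (asymptotically) $\kappa$-strict pseudocontractions. His methods compute one candidate for each subproblem and retain only the one furthest from the current iterate.

Two questions lie behind this rule. When does a common solution exist? How well does the worst subproblem measure the distance to the common solutions when the number of subproblems is large? Existence is assumed in [10], and bounds of the second kind, known as linear regularity, are normally imposed as hypotheses [3]. We address both questions for commuting mappings.

Common fixed point theorems for commuting nonexpansive mappings go back to DeMarr [8] and Browder [5]. In a Hilbert space one bounded orbit suffices, because its barycenter is a common fixed point [15]. Lifshitz [12] and Downing and Ray [9] treated mappings and semigroups with a uniform Lipschitz constant $L<\sqrt2$; see also [16]. The exact threshold for $L$ is the subject of the recent preprints [13, 18]. By an example of Baillon [2], no theorem based on $L$ alone can reach $L=\pi/2$.

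Strict pseudocontractions [6] and their asymptotic versions [11, 14] may have arbitrarily large Lipschitz constants. On a bounded closed convex set, commuting continuous pseudocontractions have a common fixed point by weak compactness and the convexity of their fixed point sets. Zhou [17] obtained a fixed point of one uniformly Lipschitz asymptotic pseudocontraction on such a set, assuming uniform asymptotic regularity. A bounded orbit is harder to use: its convex hull need not be invariant, and its barycenter need not be fixed.

This paper has two main results. Let $\Gamma$ be a commutative semigroup of self-mappings of a closed convex set $C$, and let $F(g)$ and $F(\Gamma)$ denote the individual and the common fixed point sets. Theorem 2 states that
$$
d(x,F(\Gamma))\le\sqrt2\,\sup_{g\in\Gamma}d(x,F(g)) \tag{1}
$$
if every member of $\Gamma$ has a fixed point and is, for example, quasi-nonexpansive or a continuous pseudocontraction. No Lipschitz condition or constraint qualification is needed. For groups of isometries, (1) follows from Jung's theorem. For nonexpansive semigroups, the barycenter argument gives the constant $2$. Neither argument applies to pseudocontractions.

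Theorem 3 states that if all members of $\Gamma$ are $L$-Lipschitz pseudocontractions and some orbit is bounded, then $F(\Gamma)\ne\emptyset$ and
$$
d(x,F(\Gamma))\le K(L)\sup_{g\in\Gamma}\|x-gx\|,\qquad x\in C. \tag{2}
$$
Here $L$ is arbitrary and $\Gamma$ need not be finitely generated.

The key to (1) is an inequality between the projections onto $F(g)$, $F(h)$ and $F(gh)$ (Lemma 4). Several other ingredients are borrowed. Lemma 3 is the classical acute angle argument for sums of monotone operators [4, Chapter IV], applied to convex sets. The passage from a gradient inequality to an error bound is Łojasiewicz's length argument. The averaging in Lemma 7 is a pairwise independent form of the dimension-free Helly theorem of [1].

Section 2 contains definitions and auxiliary facts. The theorems are proved in Section 3, where they are also applied to the setting of [10]. Section 4 gives examples on the constants and the hypotheses.

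## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex.

**Definition 1.** A mapping $S:C\to C$ is called

1. *pseudocontractive up to $\sigma\ge0$* if $\langle Sx-Sy,x-y\rangle\le(1+\sigma)\|x-y\|^2$ for all $x,y\in C$, and *pseudocontractive* if this holds with $\sigma=0$;
2. *asymptotically pseudocontractive* if $S^n$ is pseudocontractive up to $\sigma_n$, where $\sigma_n\to0$;
3. *uniformly Lipschitz* if all the powers $S^n$ have a common Lipschitz constant;
4. *asymptotically $\kappa$-strict pseudocontractive*, where $0\le\kappa<1$, if there are $k_n\ge1$ with $k_n\to1$ such that, for all $x,y\in C$ and $n\ge1$,
$$\|S^nx-S^ny\|^2\le k_n\|x-y\|^2+\kappa\|(I-S^n)x-(I-S^n)y\|^2;$$
5. *demicontractive* if $F(S)\neq\emptyset$ and there is $\beta>0$ with $\langle x-Sx,x-p\rangle\ge\beta\|x-Sx\|^2$ for all $x\in C$ and $p\in F(S)$, and *hemicontractive* if this holds with $\beta=0$.

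Quasi-nonexpansive mappings are the demicontractive ones with $\beta=1/2$. A pseudocontraction with a fixed point is hemicontractive.

Expanding the squares in item 4 shows that $S^n$ is pseudocontractive up to $(k_n-1)/2$, and that $\kappa I+(1-\kappa)S^n$ is $\sqrt{\kappa+(1-\kappa)k_n}$-Lipschitz. Such an $S$ is therefore uniformly Lipschitz and asymptotically pseudocontractive, and $S^n$ is $2/(1-\kappa)$-Lipschitz for large $n$.

For a nonempty closed convex set $E\subset H$, let $P_E$ be the metric projection and put $\xi_E(x)=x-P_Ex$. We use the following standard facts.

**Lemma 1** (see [3, 4]).

(i) $P_E$ and $\xi_E$ are nonexpansive.

(ii) For $p\in E$ we have $\langle\xi_E(x),p-P_Ex\rangle\le0$, that is, $\langle\xi_E(x),x-p\rangle\ge\|\xi_E(x)\|^2$.

(iii) For all $x,y\in H$,
$$0\le\tfrac12d(y,E)^2-\tfrac12d(x,E)^2-\langle\xi_E(x),y-x\rangle\le\tfrac12\|y-x\|^2 .$$

Every commutative semigroup $\Gamma$ has an *invariant mean*. This is a positive linear functional $\mu$ on $\ell^\infty(\Gamma)$ with $\mu(1)=1$ and $\mu_hf(gh)=\mu_hf(h)$ for all $g\in\Gamma$. The mean of a bounded family $(v_h)\subset H$ is defined by $\langle\mu_hv_h,y\rangle=\mu_h\langle v_h,y\rangle$. It lies in the closed convex hull of the family, and $\|\mu_hv_h\|^2\le\mu_h\|v_h\|^2$.

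Let $T:C\to C$ be $L$-Lipschitz, and put $a=I-T$ and $\tau=1/(2+2L)$. For $x\in C$, the point $u=x-\tau a(x)$ belongs to $C$ and satisfies
$$
\|a(u)-a(x)\|\le\tfrac12\|a(x)\|,\qquad \langle a(u),a(x)\rangle\ge\tfrac12\|a(x)\|^2. \tag{3}
$$

Our first two theorems use only the following property of the mappings.

**Definition 2.** A mapping $S:C\to C$ is *admissible* if $F(S)$ is nonempty, closed and convex, and $P_X(F(S))\subset F(S)$ for every nonempty closed convex $X\subset C$ with $S(X)\subset X$.

**Lemma 2.** A mapping $S:C\to C$ with a fixed point is admissible in each of the following cases:

(a) $S$ is demicontractive;

(b) $S$ is continuous and hemicontractive;

(c) $S$ is uniformly Lipschitz and asymptotically pseudocontractive.

*Proof.* Let $X$ be as in Definition 2, let $p\in F(S)$, and put $q=P_Xp$.

In case (a), $F(S)$ is the set of all $y\in C$ such that $\langle x-Sx,x-y\rangle\ge\beta\|x-Sx\|^2$ for every $x\in C$. Hence it is closed and convex. Since $Sq\in X$, we have $\beta\|q-Sq\|^2\le\langle q-Sq,q-p\rangle\le0$, so $q\in F(S)$.

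Put $(T,\sigma)=(S,0)$ in case (b) and $(T,\sigma)=(S^n,\sigma_n)$ in case (c). Let $a=I-T$ and $u=q-ta(q)$ with $0<t\le1$. Both $u$ and $Tu$ lie in $X$, so $\langle q-Tu,q-p\rangle\le0$. Since $a(u)=q-Tu-ta(q)$,
$$
t\langle a(u),a(q)\rangle\le-\langle a(u),u-p\rangle-t\langle a(q),q-p\rangle\le\sigma\big(\|u-p\|^2+\|q-p\|^2\big).
$$
In case (b), divide by $t$ and let $t\to0$ to get $Sq=q$. In case (c), take $t=\tau$. The points $u$ remain bounded as $n\to\infty$, so (3) gives $S^nq\to q$. Continuity then gives $Sq=q$.

If instead $q$ is a convex combination of $p_1,p_2\in F(S)$, the same choice of $u$ gives
$$t\langle a(u),a(q)\rangle=-\langle a(u),u-q\rangle\le\sigma\max_i\|u-p_i\|^2,$$
and $Sq=q$ follows as before. Thus $F(S)$ is convex. It is closed by continuity. ∎

## 3. Main results

We call two nonempty closed convex sets $A,B\subset H$ *compatible* if
$$\langle\xi_A(x),\xi_B(x)\rangle\ge0\quad\text{for all }x\in H.$$

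**Lemma 3.**

(i) If $P_A(B)\subset B$, then $A$ and $B$ are compatible.

(ii) If $E_1,\dots,E_M$ are pairwise compatible, then $E=\bigcap_jE_j$ is nonempty and $d(x,E)^2\le\sum_jd(x,E_j)^2$ for all $x\in H$.

(iii) If $A$ and $B$ are compatible, then $P_A(B)\subset A\cap B$.

(iv) The fixed point sets of two commuting admissible mappings are compatible.

*Proof.* (i) We have $d(P_Ax,B)\le\|P_Ax-P_AP_Bx\|\le d(x,B)$. Apply the left inequality in Lemma 1(iii) with $E=B$ and $y=P_Ax$.

(ii) Put $d_j=d(x,E_j)$. For $\lambda>0$, let $y_\lambda$ minimize $\|y-x\|^2+\lambda\sum_jd(y,E_j)^2$. Then $x-y_\lambda=\sum_jw_j$, where $w_j=\lambda\xi_{E_j}(y_\lambda)$. Compatibility and Lemma 1(ii) give
$$
\|w_j\|^2\le\langle w_j,x-y_\lambda\rangle\le\langle w_j,x-P_{E_j}x\rangle\le\|w_j\|d_j .
$$
Hence $\|w_j\|\le d_j$, and summing over $j$ yields $\|x-y_\lambda\|^2\le\sum_jd_j^2$. Moreover, $d(y_\lambda,E_j)\le d_j/\lambda$. A weak cluster point of $y_\lambda$ as $\lambda\to\infty$ therefore lies in $E$ and satisfies the required bound.

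(iii) For $x\in B$, part (ii) gives $d(x,A\cap B)\le d(x,A)$. Thus $P_Ax=P_{A\cap B}x$.

(iv) If $S$ and $T$ commute, then $F(T)$ is invariant under $S$. Hence $P_{F(T)}(F(S))\subset F(S)$, and (i) applies. ∎

**Theorem 1.** Let $S_1,\dots,S_M:C\to C$ be commuting admissible mappings. Then $F=\bigcap_jF(S_j)$ is nonempty and
$$
d(x,F)^2\le\sum_{j=1}^Md(x,F(S_j))^2,\qquad x\in H .
$$
If $X\subset C$ is nonempty, closed, convex and invariant under every $S_j$, then $X\cap F\neq\emptyset$ and
$$d(x,X\cap F)^2\le d(x,X)^2+\sum_{j=1}^Md(x,F(S_j))^2 .$$

*Proof.* By Definition 2 and Lemma 3(i), (iv), the sets $X,F(S_1),\dots,F(S_M)$ are pairwise compatible. Apply Lemma 3(ii). ∎

In terms of the largest of the distances $d(x,F(S_j))$, Theorem 1 gives the constant $\sqrt M$, which cannot be improved (Example 1). The dependence on $M$ disappears once products of the mappings are included. The next lemma is the reason.

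**Lemma 4.** Let $E_1,E_2,E_3$ be pairwise compatible, and suppose that the intersection of any two of them is contained in the third. Then
$$
\|\xi_{E_1}(x)\|^2\le\langle\xi_{E_1}(x),\,\xi_{E_2}(x)+\xi_{E_3}(x)\rangle,\qquad x\in H .
$$

*Proof.* After a translation we may take $x=0$. Put $p_i=P_{E_i}0=-\xi_{E_i}(0)$ and $s=p_1+p_2+p_3$.

Let $\{i,j,k\}=\{1,2,3\}$ and $q=P_{E_k}p_j$. By Lemma 3(iii), $q\in E_j\cap E_k\subset E_i$. Lemma 1(ii) gives
$$
\langle p_i,q-p_i\rangle\ge0,\qquad\langle p_j-q,q-p_k\rangle\ge0 .
$$
Adding these inequalities, we obtain
$$
\|p_i\|^2+\langle p_j,p_k\rangle\le\langle q,s\rangle-\|q\|^2\le\tfrac14\|s\|^2 .
$$
Now add the cases $i=1,2,3$ with weights $2,1,1$:
$$
2\|p_1\|^2+\|p_2\|^2+\|p_3\|^2+2\langle p_2,p_3\rangle+\langle p_1,p_2+p_3\rangle\le\|s\|^2 .
$$
Expanding $\|s\|^2$ leaves $\|p_1\|^2\le\langle p_1,p_2+p_3\rangle$. ∎

**Theorem 2.** Let $\Gamma$ be a commutative semigroup of admissible self-mappings of $C$, and let $\mu$ be an invariant mean on $\Gamma$. Suppose that $\sup_gd(x,F(g))<\infty$ for one, and hence every, $x\in H$. Then $F(\Gamma)\ne\emptyset$ and
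$$
d(x,F(\Gamma))^2\le2\,\mu_g\,d(x,F(g))^2\le2\sup_{g\in\Gamma}d(x,F(g))^2,\qquad x\in H .
$$

*Proof.* Write $\xi_g=\xi_{F(g)}$, and put
$$\Phi(x)=\tfrac12\mu_g\|\xi_g(x)\|^2,\qquad v(x)=\mu_g\xi_g(x).$$
By Lemma 1, $v$ is nonexpansive and is the gradient of $\Phi$. Also $\|v\|^2\le2\Phi$.

Let $g,h\in\Gamma$. Since $gh=hg$, a point fixed by two of the mappings $g,h,gh$ is fixed by the third. Lemmas 3(iv) and 4 therefore give
$$\|\xi_g(x)\|^2\le\langle\xi_g(x),\xi_h(x)+\xi_{gh}(x)\rangle .$$
Taking the mean over $h$ and using invariance, we get
$$
\|\xi_g(x)\|^2\le2\langle\xi_g(x),v(x)\rangle\qquad\text{for every }g\in\Gamma. \tag{4}
$$
In particular, every zero of $v$ lies in $F(\Gamma)$. Taking the mean of (4) over $g$ gives $\Phi\le\|v\|^2$.

Let $x(t)$, $t\ge0$, solve $x'(t)=-v(x(t))$ with $x(0)=x$. Along this curve $\Phi'=-\|v\|^2\le-\Phi$, so $\Phi(x(t))\to0$. As long as $\Phi>0$,
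$$
\frac{d}{dt}\,2\sqrt{\Phi}=-\frac{\|v\|^2}{\sqrt\Phi}\le-\|x'(t)\| .
$$
If $\Phi$ vanishes, then so does $v$, and the curve is constant from then on. The curve thus has length at most $2\sqrt{\Phi(x)}$.

Its limit $p$ satisfies $\Phi(p)=0$. Hence $v(p)=0$ and $p\in F(\Gamma)$. Finally, $\|x-p\|^2\le4\Phi(x)$, as required. ∎

Theorem 2 gives the furthest element rule a linear rate that does not depend on $\Gamma$. The following scheme is conceptual, since it uses exact projections and ranges over the whole semigroup.

**Algorithm 1.** Choose $x_0\in H$ and $t\in(0,1)$. For $n=0,1,\dots$ perform two steps.

**Step 1.** Form the projections $P_{F(g)}x_n$, $g\in\Gamma$, in parallel.

**Step 2.** Let $x_{n+1}$ be one of them with $\|x_{n+1}-x_n\|\ge t\sup_gd(x_n,F(g))$.

**Corollary 1.** Under the assumptions of Theorem 2, the sequence generated by Algorithm 1 converges strongly to some $x^*\in F(\Gamma)$, and
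$$\|x_n-x^*\|\le2(1-t^2/2)^{n/2}\,d(x_0,F(\Gamma)).$$

*Proof.* Put $d_n=d(x_n,F(\Gamma))$. For $p\in F(\Gamma)$, Lemma 1(ii) gives $\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\|x_{n+1}-x_n\|^2$. Take $p=P_{F(\Gamma)}x_n$. Theorem 2 then gives $d_{n+1}^2\le(1-t^2/2)d_n^2$. Since the distance to $p$ never increases, $\|x_m-x_n\|\le2d_n$ for all $m\ge n$. The claim follows. ∎

We now turn to bounded orbits. **In Lemmas 5–7, $\Gamma$ is a commutative semigroup of $L$-Lipschitz pseudocontractions of $C$ with a bounded orbit, and $L\ge1$.** The letter $c$ denotes positive constants that depend only on $L$ and may change from line to line.

Fix an invariant mean $\mu$ and put $\tau=1/(2+2L)$. For $x\in C$ define
$$
a_g(x)=x-gx,\qquad \delta(x)=\sup_{g\in\Gamma}\|a_g(x)\|,\qquad \bar x=\mu_h(hx),
$$
$$
\gamma_g(x)=\sup_{u\in C}\langle a_g(u),x-u\rangle .
$$
The operator $a_g$ is monotone. The function $\delta$ is finite and $(1+L)$-Lipschitz. The barycenter map $x\mapsto\bar x$ is an $L$-Lipschitz self-mapping of $C$ with $\|\bar x-x\|\le\delta(x)$. Minty's gap function $\gamma_g$ is nonnegative, convex and weakly lower semicontinuous.

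**Lemma 5.** Let $x\in C$ and $g\in\Gamma$.

(i) $\gamma_g(\bar x)\le\frac12L^2\|a_g(x)\|^2$.

(ii) $\tau\|a_g(x)\|^2\le2\gamma_g(x)$.

(iii) For every $\lambda>0$ there is $u\in C$ with $u+\lambda a_g(u)=x$.

*Proof.* (i) For $u\in C$ and $h\in\Gamma$, monotonicity gives
$$
\langle a_g(u),hx-u\rangle\le\langle a_g(hx),hx-u\rangle
=\tfrac12\big(\|hx-ghx\|^2+\|hx-u\|^2-\|ghx-u\|^2\big).
$$
Here $\|hx-ghx\|=\|hx-hgx\|\le L\|a_g(x)\|$. The last two terms cancel when we take the mean over $h$.

(ii) Take $u=x-\tau a_g(x)$ in the definition of $\gamma_g$ and use (3).

(iii) The operator $I+\lambda a_g$ is Lipschitz and strongly monotone. Hence $u\mapsto u-t(u+\lambda a_g(u)-x)$ is a contraction for small $t>0$. Its value is then a convex combination of $u$, $gu$ and $x$, so it maps $C$ into $C$. Its fixed point solves the equation. ∎

The next lemma makes one displacement small, at a short distance from a given point, while keeping all the other displacements under control.

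**Lemma 6.** There is $\varepsilon_0=\varepsilon_0(L)>0$ with the following property. If $\delta(y)\le1$, $g\in\Gamma$ and $0<\varepsilon\le\varepsilon_0$, then some $w\in C$ satisfies
$$
\|w-y\|\le\varepsilon^{-1/4},\qquad\|a_g(w)\|\le\varepsilon,\qquad\|a_h(w)\|\le c\,(\|a_h(y)\|+\varepsilon)\quad\text{for all }h\in\Gamma .
$$

*Proof.* Throughout, $\varepsilon$ is sufficiently small in terms of $L$. Put
$$z=\bar y,\qquad R=\varepsilon^{-1},\qquad\eta=\varepsilon^3,\qquad\theta=\frac{\eta}{3RL}.$$
For real $s\ge0$ let
$$
Y_s=\{x\in C:\ \langle a_g(u),x-u\rangle\le\theta^s(R+\|u-z\|)\ \text{ for all }u\in C\}.
$$
These sets are closed and convex, and they decrease as $s$ increases. A point $x\in C$ lies in $Y_s$ if $\gamma_g(x)\le\theta^s$. By monotonicity, it also lies in $Y_s$ if $\|a_g(x)\|\le\theta^s$ and $\|x-z\|\le R$. Write $\rho(s)=d(z,Y_s)$.

*Step 1. Every $Y_s$ is nonempty, and $\rho(8)\le c(\log(1/\varepsilon))^c$.*

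Suppose that $\gamma_g(x)\le L^2\beta$ with $\beta>0$. Take $u$ from Lemma 5(iii) with $\lambda=L^2/\beta$. Since $\|x-u\|^2/\lambda\le\gamma_g(x)$, we get $\|x-u\|\le L^2$ and $\|a_g(u)\|\le\beta$. Therefore
$$
\gamma_g(\bar u)\le L^2\beta^2,\qquad\|\bar u-z\|\le L\|u-y\|\le L(\|x-z\|+L^2+1).
$$
By Lemma 5(i), we can start this construction from $x=z$ and $\beta=1/2$. After $t$ repetitions it produces a point within $(4L^3)^t$ of $z$ at which $\gamma_g\le L^22^{-2^t}$. Thus all $Y_s$ are nonempty, and $Y_8$ is reached with $2^t\le c\log(1/\varepsilon)$. This proves the claim.

From now on put $x_s=P_{Y_s}z$.

*Step 2. Let $s\ge1$, $x\in Y_s$ and $\|x-z\|\le R/(2L)$. Then there is $u\in C$ with*
$$
\|u-x\|\le\eta,\qquad\|a_g(u)\|\le\theta^{s-1}/L, \tag{5}
$$
*and $d(hx,Y_{s-1})\le L\eta$ for all $h\in\Gamma$.*

Take $u$ from Lemma 5(iii) with $\lambda=\eta^2/(3R\theta^s)$. The definition of $Y_s$ gives
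$$\|x-u\|^2\le\eta^2\,\frac{2R+\|x-u\|}{3R}.$$
Since $\eta\le R$, this forces $\|x-u\|\le\eta$. Hence $\|a_g(u)\|\le\eta/\lambda=\theta^{s-1}/L$, which is (5).

Commutativity now gives $\|a_g(hu)\|\le\theta^{s-1}$. Also $\|hu-z\|\le L\|u-y\|+2\le R$. So $hu\in Y_{s-1}$, and $\|hx-hu\|\le L\eta$.

*Step 3. Let $s\ge2$ and $\rho(s)\le\varepsilon^{-1/2}$, and put $\Delta(s)=\rho(s)^2-\rho(s-2)^2$. Then*
$$
\|a_h(x_s)\|\le c\big(\|a_h(y)\|+\sqrt{\Delta(s)}+\varepsilon\big)\qquad\text{for all }h\in\Gamma. \tag{6}
$$

Write $x=x_s$, $q=x_{s-2}$, $a=a_h(x)$ and $x'=(1-\tau)x+\tau hx$. Note that $\|a\|\le\delta(x)\le c\varepsilon^{-1/2}$.

By Step 2 and convexity, $x'$ is within $L\eta$ of a point $x''\in Y_{s-1}$. Since $\|x''-z\|\le c\varepsilon^{-1/2}\le R/(2L)$, Step 2 applies to $x''$ as well. It yields
$$
d(hx',Y_{s-2})\le2L^2\eta. \tag{7}
$$

Put $b=x-hx'=\tau a+a_h(x')$. By (3) we have $\|b\|\le2\|a\|$. Using (3) and Lemma 5(i),
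$$
\begin{aligned}
\langle b,z-x\rangle&=\tau\langle a,z-x\rangle+\langle a_h(x'),z-x'\rangle-\tau\langle a_h(x'),a\rangle\\
&\le2\gamma_h(z)-\tfrac\tau2\|a\|^2\le L^2\|a_h(y)\|^2-\tfrac\tau2\|a\|^2 .
\end{aligned}
$$
On the other hand, $\Delta(s)=\|x-q\|^2+2\langle x-q,q-z\rangle$, and both terms are nonnegative because $x\in Y_{s-2}$. By (7) and Lemma 1(ii), $\langle hx'-q,q-z\rangle\ge-2L^2\eta R=-2L^2\varepsilon^2$. Hence
$$
\begin{aligned}
\langle b,z-x\rangle&=-\langle b,x-q\rangle+\langle hx'-q,q-z\rangle-\langle x-q,q-z\rangle\\
&\ge-2\|a\|\sqrt{\Delta(s)}-2L^2\varepsilon^2-\tfrac12\Delta(s).
\end{aligned}
$$
Comparing the two estimates gives a quadratic inequality for $\|a\|$, which implies (6).

*Step 4. The function $\rho$ grows slowly.*

Let $m\ge8$ be real with $\rho(m)\le\varepsilon^{-1/2}$. The numbers $\Delta(m-2i)$, $0\le i<\lceil m/16\rceil$, have sum at most $\rho(m)^2$. So there is $s$ with
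$$
7m/8\le s\le m,\qquad\Delta(s)\le16\rho(m)^2/m. \tag{8}
$$
By (6), $\delta(x_s)\le c(1+\rho(m)/\sqrt m)$.

Take $u$ as in (5) for $x=x_s$. By Lemma 5(i), $\bar u\in Y_{2s-2}\subset Y_{3m/2}$. Since $\|\bar u-z\|\le\rho(s)+\eta+\delta(u)$, we obtain
$$
\rho(3m/2)\le(1+c/\sqrt m)\,\rho(m)+c. \tag{9}
$$

Let $m_t=8(3/2)^t$, and let $T$ be the first index with $m_T\ge\varepsilon^{-4}$. Then $T\le c\log(1/\varepsilon)$. The product $\prod_t(1+c/\sqrt{m_t})$ converges. Step 1 and induction with (9) therefore give
$$
\rho(m_t)\le c(\rho(8)+t)\le\tfrac12\varepsilon^{-1/4},\qquad0\le t\le T .
$$
At each stage the second inequality ensures that (9) can be applied again.

Finally choose $s$ as in (8) for $m=m_T$. Then $\Delta(s)\le\varepsilon^2$. Let $w$ be the point given by (5) for $x=x_s$. It satisfies $\|w-y\|\le\rho(s)+2\le\varepsilon^{-1/4}$ and $\|a_g(w)\|\le\theta\le\varepsilon$. The remaining bound follows from (6), since $\|w-x_s\|\le\eta$. ∎

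**Lemma 7.** If $\Gamma=\{S^n:n\ge1\}$, then $F(S)\ne\emptyset$ and $d(y,F(S))\le c\,\delta(y)$ for all $y\in C$.

*Proof.* It suffices to prove the following statement:

> If $\delta(y)\le1$, then there is $z\in C$ with $\|z-y\|\le c$ and $\delta(z)\le1/2$.

Indeed, the hypotheses are invariant under dilation. Repeated application gives a sequence of total length at most $2c\,\delta(y)$ along which $\delta\to0$, and its limit is a fixed point.

Write $a_n$ and $\gamma_n$ for $a_{S^n}$ and $\gamma_{S^n}$. For $m,n\ge1$,
$$
\|a_{m+n}(x)-a_m(x)\|=\|S^mx-S^mS^nx\|\le L\|a_n(x)\|. \tag{10}
$$

Fix a small $\varepsilon\le\varepsilon_0$ and put $J=\lceil\varepsilon^{-2/3}\rceil$. Let $p>J$ be a prime and let $I_p=\{p,\dots,2p-1\}$. For $k,l\in I_p$ and $0\le i<J$, let $n_i=n_i(k,l)$ be the element of $I_p$ congruent to $k+il$ modulo $p$. Then $k+il=n_i+jp$ with $0\le j\le2J$.

Apply Lemma 6 successively to $S^k$, $S^l$ and $S^p$. After each application $\delta$ is still bounded by a constant depending only on $L$, so the next application is justified by a dilation. We obtain $w\in C$ with
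$$\|w-y\|\le c\varepsilon^{-1/4},\qquad\|a_k(w)\|+\|a_l(w)\|+\|a_p(w)\|\le c\varepsilon .$$
Using (10) at most $3J$ times gives $\|a_{n_i}(w)\|\le cJ\varepsilon\le c\varepsilon^{1/3}$ for every $i$.

For a constant $c_1=c_1(L)$ put
$$
r=c_1\varepsilon^{-1/4},\qquad B=\{x\in C:\|x-y\|\le r\},\qquad E_n=\{x\in B:\gamma_n(x)\le c_1\varepsilon^{2/3}\}.
$$
By Lemma 5(i), we can choose $c_1$ so that, for all $k,l$, the point $w_{kl}:=\bar w$ belongs to each of $E_{n_0},\dots,E_{n_{J-1}}$. In particular, the closed convex sets $E_n$, $n\in I_p$, are nonempty.

Let $x$ minimize $f=\frac1p\sum_{n\in I_p}d(\cdot,E_n)^2$ over $B$. Put $\xi_n=\xi_{E_n}(x)$ and $v=\frac1p\sum_n\xi_n$. Optimality gives $\langle v,x-w_{kl}\rangle\le0$. Together with Lemma 1(ii), this yields
$$
\frac1J\sum_i\|\xi_{n_i}\|^2\le\Big\langle\frac1J\sum_i\xi_{n_i}-v,\ x-w_{kl}\Big\rangle\le2r\,\Big\|\frac1J\sum_i\xi_{n_i}-v\Big\| .
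$$
Choose $k$ and $l$ independently and uniformly from $I_p$. Since $p$ is prime and $p>J$, the indices $n_i$ are uniform and pairwise independent. Taking expectations, we get $f(x)\le2r\sqrt{f(x)/J}$. Thus
$$f(x)\le4r^2/J\le c\varepsilon^{1/6}.$$

By Lemma 5(ii), $\|a_n(x)\|\le(1+L)d(x,E_n)+c\varepsilon^{1/3}$. It follows that
$$\frac1p\sum_{n\in I_p}\|a_n(x)\|\le c\varepsilon^{1/12}.$$
Let $1\le m\le p/2$. By (10), $\|a_m(x)\|\le\|a_{m+n}(x)\|+L\|a_n(x)\|$. Averaging over $p\le n<2p-m$ gives $\|a_m(x)\|\le c\varepsilon^{1/12}$. The point $z_p=\bar x$ therefore satisfies
$$
\|z_p-y\|\le Lr+1,\qquad\gamma_m(z_p)\le c\varepsilon^{1/6}\quad(1\le m\le p/2),
$$
with constants independent of $p$.

Let $z$ be a weak cluster point of $(z_p)$ as $p\to\infty$. By weak lower semicontinuity, $z$ satisfies the same bounds for every $m\ge1$. Lemma 5(ii) gives $\delta(z)\le c\varepsilon^{1/12}$. Choosing $\varepsilon=\varepsilon(L)$ small enough proves the statement. ∎

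**Theorem 3.** For every $L\ge1$ there are $K(L)<\infty$ and $\sigma(L)>0$ with the following property. Let $\Gamma$ be a commutative semigroup of self-mappings of a nonempty closed convex subset $C$ of a real Hilbert space. Suppose that every member of $\Gamma$ is $L$-Lipschitz and pseudocontractive up to $\sigma(L)$, and that $\Gamma$ has a bounded orbit. Then $F(\Gamma)\ne\emptyset$ and
$$
d(x,F(\Gamma))\le K(L)\sup_{g\in\Gamma}\|x-gx\|,\qquad x\in C .
$$

*Proof.* We keep the notation $\delta(x)$ for the supremum on the right.

Suppose first that all members of $\Gamma$ are pseudocontractive. Lemma 7, applied to the powers of $g\in\Gamma$, gives $F(g)\ne\emptyset$ and $d(x,F(g))\le c\,\delta(x)$. Each $g$ is then admissible by Lemma 2(b). Theorem 2 yields the assertion with the constant $K_0=\sqrt2\,c$.

For the general case, we claim that the following holds when $\sigma=\sigma(L)>0$ is small enough:

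> If $\delta(y)\le1$, then there is $x\in C$ with $\|x-y\|\le K_0+1$ and $\delta(x)\le1/2$.

As in Lemma 7, iteration then proves the theorem with $K(L)=2(K_0+1)$.

If the claim fails, there are counterexamples $(H_i,C_i,\Gamma_i,y_i)$ with $\sigma_i\to0$. After translations we may take $y_i=0$. Form the Hilbert space ultraproduct of the $H_i$ along a free ultrafilter $\mathcal U$. The classes of bounded sequences with $x_i\in C_i$ form a closed convex set $\widetilde C$.

Each $(g_i)\in\prod_i\Gamma_i$ induces an $L$-Lipschitz pseudocontraction of $\widetilde C$ that moves $0$ by at most $1$. These mappings form a commutative semigroup. By the first part, they have a common fixed point $(x_i)$ with $\lim_{\mathcal U}\|x_i\|\le K_0$.

For $\mathcal U$-almost all $i$ we have $\|x_i\|\le K_0+1$, so there is $g_i\in\Gamma_i$ with $\|x_i-g_ix_i\|>1/2$. The mapping induced by these $g_i$ does not fix $(x_i)$. This contradiction proves the claim. ∎

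We return to the class of mappings considered in [10]. In the next result, no assumption is made on products of different mappings beyond commutativity.

**Corollary 2.** Let $S_1,\dots,S_M:C\to C$ be commuting asymptotically $\kappa$-strict pseudocontractions, each with a bounded orbit. Let $X\subset C$ be nonempty, closed, convex and invariant under every $S_j$. Then $F=X\cap\bigcap_jF(S_j)$ is nonempty, and for $x\in C$,
$$
d(x,F)^2\le d(x,X)^2+K_\kappa^2\sum_{j=1}^M\limsup_{n\to\infty}\|x-S_j^nx\|^2,
$$
where $K_\kappa=K(2/(1-\kappa))$ depends only on $\kappa$.

*Proof.* For large $m$, the semigroup $\{S_j^n:n\ge m\}$ satisfies the assumptions of Theorem 3 with $L=2/(1-\kappa)$. If $p$ is a common fixed point of this semigroup, then $S_jp=S_j^{m+1}p=p$. Hence $F(S_j)\neq\emptyset$, and letting $m\to\infty$ gives
$$d(x,F(S_j))\le K_\kappa\limsup_n\|x-S_j^nx\|.$$
The mappings $S_j$ are admissible by Lemma 2(c), so Theorem 1 completes the proof. ∎

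**Remark 1.** We record the scope of these results.

- In Corollary 2 one may take $X=C$. One may also take the common solution set of a system of continuous monotone variational inequalities, provided that it is a nonempty subset of $C$ invariant under the $S_j$.
- In Theorems 2 and 3, the assumptions concern all members of the semigroup, and not only its generators.
- We have not optimized $K(L)$, and the proof gives no explicit value of $\sigma(L)$.
- We do not know whether $K(L)$ can be chosen independently of $L$, or whether commutativity can be replaced by left amenability in Theorem 3.

## 4. Examples

The first two examples show that the constants in Theorems 1 and 2 are optimal. The other two concern the hypotheses.

*Example 1.* Let $S_j$ be the projection of $\mathbb R^M$ onto the hyperplane $\{x_j=0\}$. These mappings commute and $F=\{0\}$, so equality holds in the first inequality of Theorem 1 at every point. At $x=(1,\dots,1)$ we have $d(x,F)=\sqrt M\max_jd(x,F(S_j))$.

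*Example 2.* Let $G$ be the group of finite subsets of $\mathbb N$ under symmetric difference. It acts isometrically on $H=\ell^2(G)$ by $T_Ae_B=e_{A\triangle B}$, and its only common fixed point is $0$. For $x=e_\emptyset$ and $A\neq\emptyset$, the projection of $x$ onto $F(T_A)$ is $(e_\emptyset+e_A)/2$. Thus
$$d(x,F(G))=1,\qquad\sup_Ad(x,F(T_A))=1/\sqrt2,$$
and equality holds in (1).

*Example 3.* Let $L>1$. Put $\varphi(t)=-Lt$ for $t\ge0$ and $\varphi(t)=-t/L$ for $t\le0$, so that $\varphi$ is a decreasing involution. Fix a real sequence $b=(b_i)$. For a finite set $A\subset\mathbb N$, define $g_A:\ell^2\to\ell^2$ by
$$
(g_Ax)_i=\begin{cases}b_i+\varphi(x_i-b_i),&i\in A,\\ x_i,&i\notin A.\end{cases}
$$
These mappings form a commutative group of pseudocontractions. Each $g_A$ with $A\ne\emptyset$ has Lipschitz constant exactly $L$.

Every finitely generated subgroup has bounded orbits and a common fixed point, whatever the sequence $b$. For $i\in A$ we have $|b_i|\le|(g_A0)_i|\le(1+L)|b_i|$. So the whole group has bounded orbits exactly when $b\in\ell^2$, which is also exactly when it has a common fixed point. In that case the barycenter of the orbit of $x$ has coordinates
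$$b_i+\tfrac12\big(x_i-b_i+\varphi(x_i-b_i)\big),$$
and it is a common fixed point only if $x=b$.

*Example 4.* Commutativity cannot be omitted. Let $S_1,S_2$ be the projections onto two lines through $0$ in $\mathbb R^2$ that meet at an angle $\alpha\in(0,\pi/2)$. A unit vector on the first line is at distance $1$ from $F=\{0\}$, but its distances to the two lines are $0$ and $\sin\alpha$. Letting $\alpha\to0$ shows that Theorem 1 fails with any constant.

Finally, two distinct constant mappings form a semigroup of nonexpansive mappings with bounded orbits. Each has a fixed point, but they have no common one. Hence Theorems 2 and 3 also fail without commutativity.

## References

1. Adiprasito, K., Bárány, I., Mustafa, N.H., Terpai, T.: Theorems of Carathéodory, Helly, and Tverberg without dimension. Discrete Comput. Geom. 64, 233–258 (2020)
2. Baillon, J.-B.: Quelques aspects de la théorie des points fixes dans les espaces de Banach I. Séminaire d'Analyse Fonctionnelle 1978–1979, École Polytechnique, Palaiseau
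3. Bauschke, H.H., Borwein, J.M.: On projection algorithms for solving convex feasibility problems. SIAM Rev. 38, 367–426 (1996)
4. Brézis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
5. Browder, F.E.: Nonexpansive nonlinear operators in a Banach space. Proc. Natl. Acad. Sci. USA 54, 1041–1044 (1965)
6. Browder, F.E., Petryshyn, W.V.: Construction of fixed points of nonlinear mappings in Hilbert space. J. Math. Anal. Appl. 20, 197–228 (1967)
7. Censor, Y., Gibali, A., Reich, S., Sabach, S.: Common solutions to variational inequalities. Set-Valued Var. Anal. 20, 229–247 (2012)
8. DeMarr, R.: Common fixed points for commuting contraction mappings. Pacific J. Math. 13, 1139–1141 (1963)
9. Downing, D.J., Ray, W.O.: Uniformly Lipschitzian semigroups in Hilbert space. Canad. Math. Bull. 25, 210–214 (1982)
10. Hieu, D.V.: Parallel projection methods for variational inequalities involving common fixed point problems. arXiv preprint (2015)
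11. Kim, T.-H., Xu, H.-K.: Convergence of the modified Mann's iteration method for asymptotically strict pseudo-contractions. Nonlinear Anal. 68, 2828–2836 (2008)
12. Lifshitz, E.A.: Fixed point theorems for operators in strongly convex spaces (in Russian). Voronezh. Gos. Univ. Trudy Mat. Fak. 16, 23–28 (1975)
13. Ma, Y.: The sharp fixed-point threshold for uniformly Lipschitzian maps on Hilbert and CAT(0) spaces. arXiv:2612.05799 (2026)
14. Schu, J.: Iterative construction of fixed points of asymptotically nonexpansive mappings. J. Math. Anal. Appl. 158, 407–413 (1991)
15. Takahashi, W.: A nonlinear ergodic theorem for an amenable semigroup of nonexpansive mappings in a Hilbert space. Proc. Amer. Math. Soc. 81, 253–256 (1981)
16. Wiśnicki, A.: Hölder continuous retractions and amenable semigroups of uniformly Lipschitzian mappings in Hilbert spaces. arXiv:1204.6464 (2012)
17. Zhou, H.: Demiclosedness principle with applications for asymptotically pseudo-contractions in Hilbert spaces. Nonlinear Anal. 70, 3140–3145 (2009)
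18. The exact fixed point threshold for uniformly Lipschitzian mappings in Hilbert space. arXiv:2612.23254 (2026)
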